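\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathsf Q}
\newcommand{\B}{\mathbb B}
\newcommand{\proba}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calG}{\mathcal G}
\newcommand{\calM}{\mathcal M}
\newcommand{\e}{\mathbf e}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\wb}{\overline}
\newcommand{\wt}{\widetilde}

\title[A mesoscopic phase transition for random permutations]{A mesoscopic phase transition for the spectrum of random permutations induced by Chinese restaurant processes}
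\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\begin{abstract}
We fix one realization of the permutation matrices induced by the Chinese restaurant process with $\alpha\in(0,1)$ and $\theta>-\alpha$. We count eigenvalues in arcs that start at a uniformly random point of the unit circle and have length of order $\delta_n$, where $1/n\ll\delta_n\ll1$. For almost every realization we prove a functional limit theorem, with a phase transition at the scale $n^{-\alpha}$. Below this scale the limit is a fractional Brownian motion with Hurst index $\alpha/2$. Above it the limit is a $(1+\alpha)/2$-self-similar jump process with infinite variance, built from a Haar-distributed planar lattice. At the critical scale both appear, and they are independent. We deduce finite-dimensional limit theorems, on the same scales and around the same random point, for linear statistics with compactly supported test functions of bounded variation, and for increments of the logarithm of the characteristic polynomial inside and on the unit circle.
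\end{abstract}

\maketitle

\section{Introduction}
The eigenvalues of a permutation matrix are roots of unity determined by the cycle lengths. Under Ewens measures their fluctuations have been studied on all scales. For the macroscopic scale, see Wieand \cite{W}, Hambly, Keevash, O'Connell and Stark \cite{HKOS}, and Ben Arous and Dang \cite{BD}. For the microscopic scale, see \cite{NN,Bmicro,T}. In between, Bahier \cite{Bmeso} proved that the number of eigenvalues in an arc with a fixed endpoint and length $\delta_n$ is asymptotically normal, with variance of order $\log(n\delta_n)$, whenever $1/n\ll\delta_n\ll1$. Smooth mesoscopic statistics are treated by Bahier and Najnudel \cite{BN}.

This paper concerns the $(\alpha,\theta)$-permutations, that is, those induced by the Chinese restaurant process with
\[
\alpha\in(0,1)\quad\text{and}\quad\theta>-\alpha .
\]
The Ewens measures correspond to $\alpha=0$. Garza and Wang \cite{GW} initiated the study of the spectrum for $\alpha>0$. They proved functional central limit theorems for linear statistics with a fixed test function, and for the characteristic polynomial away from the unit circle.

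Two features of their setting suggest our question. First, they center each statistic by its conditional mean given the asymptotic frequencies, and this centering is itself a rough object. Every fixed root of unity is an eigenvalue with multiplicity of order $n^\alpha$. So the centering of the counting function has a jump of order $n^\alpha$ at every rational angle, whereas the fluctuations around it have order $n^{\alpha/2}$. Second, all the matrices live on one probability space, so that one may speak of a single realization. We ask: {\em what does the spectrum of a single large $(\alpha,\theta)$-permutation matrix look like near a typical point of the circle?} As far as we know, this question has not been considered, and no mesoscopic limit theorem for these matrices is available.

Our main result, Theorem \ref{thm:1}, answers it. Measure angles in $\R/\Z$, and let $D_n(x,h)$ be the number of eigenangles in $(x,x+h]$ minus $nh$. Let $K_n$ be the number of cycles, which has order $n^\alpha$. Freeze the permutations and let $U$ be uniform on $[0,1]$. For almost every realization, and simultaneously for all sequences with $\delta_n\to0$ and $n\delta_n\to\infty$, we have in $D([0,1])$
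\begin{align*}
\frac{D_n(U,\delta_nt)}{(K_n\delta_n^\alpha)^{1/2}}&\Rightarrow\sigma_\alpha\B(t)+\sqrt\kappa\,c_\alpha\calL(t)&&\text{if }K_n\delta_n\to\kappa\in[0,\infty),\\
\frac{D_n(U,\delta_nt)}{K_n\delta_n^{(1+\alpha)/2}}&\Rightarrow c_\alpha\calL(t)&&\text{if }K_n\delta_n\to\infty .
\end{align*}
Here $\sigma_\alpha,c_\alpha$ are explicit constants, $\B$ is a fractional Brownian motion with Hurst index $\alpha/2$, and $\calL$ is an independent, non-Gaussian process defined by a compensated sum over a random lattice. So, unlike in Bahier's theorem, the limit depends on the mesoscopic scale.

The two processes come from different cycles. There are about $(n\delta_n)^\alpha$ cycles of length comparable to $1/\delta_n$. Seen from $U$, their eigenvalues behave as independently shifted arithmetic progressions, and they produce $\B$. The cycles of length comparable to $\delta_n^{-1/2}$ place heavy atoms at the simplest fractions in the window, and they produce $\calL$.

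The main difficulty is that $U$ is the only source of randomness left. The method of moments is not available, since the normalized variance diverges even in part of the Gaussian regime (Remark \ref{rem:variance}). Moreover $n\delta_n$ may grow arbitrarily slowly, so error probabilities that are exponentially small in the number of relevant cycles need not be summable. We condition on the number of cycles in each dyadic range of lengths, and factor out the Gaussian part of the characteristic function. What remains is a martingale whose quadratic variation is polynomially small in $n$ on every scale. A second martingale of the same kind gives tightness.

Several ingredients have precedents. Almost sure central limit theorems for randomized trigonometric sums at a uniform point go back to Salem and Zygmund \cite{SZ}. Berkes \cite{Be} chose the frequencies at random in blocks, and Bobkov and G\"otze \cite{BG} used concentration of characteristic functions. Fractional Brownian motion with index $\alpha/2$ was obtained from the Karlin model by Durieu and Wang \cite{DW}, with the sample size as its parameter. Tangent processes of series with independent phases are studied in \cite{IKM}. The passage from fractions in a short random interval to a random lattice is a standard use of horocycle equidistribution, which we take from Marklof \cite{M}. Another process defined on a homogeneous space appears in the work of Cellarosi and Marklof \cite{CM} on theta sums.

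Section \ref{sec:CRP} collects what we need about Chinese restaurant processes. Section \ref{sec:main} states and proves the functional limit theorem, and compares it with the Ewens case. Sections \ref{sec:linear} and \ref{sec:log} apply it to linear statistics and to characteristic polynomials.

\section{Chinese restaurant processes}\label{sec:CRP}
Start from the identity permutation of $\{1\}$. Given a permutation of $\{1,\dots,n\}$ with $K$ cycles, the element $n+1$ forms a new cycle with probability $(\theta+\alpha K)/(n+\theta)$. It is inserted, at a uniform position, in a given cycle of length $j$ with probability $(j-\alpha)/(n+\theta)$. Let $M_n$ be the matrix of the $n$-th permutation and $C_{n,j}$ its number of $j$-cycles. Write
\[
K_n(j):=\sum_{i\ge j}C_{n,i},\qquad K_n:=K_n(1).
\]

We use the following facts from \cite[Chapters 2 and 3]{P}. The cycles have asymptotic frequencies, ranked as $P_1^\downarrow\ge P_2^\downarrow\ge\cdots$. Given these, the cycle lengths at step $n$ are the non-zero occupancy numbers $(A_{n,i})_{i\in\N}$ of $n$ independent samples from $(P_i^\downarrow)_{i\in\N}$. There is a random variable $\mathsf s_{\alpha,\theta}\in(0,\infty)$, the $\alpha$-diversity, such that almost surely, as $n,y\to\infty$,
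\begin{equation}\label{eq:diversity}
K_n\sim\mathsf s_{\alpha,\theta}n^\alpha,\qquad \nu(y):=\#\{i:P_i^\downarrow\ge1/y\}\sim\frac{\mathsf s_{\alpha,\theta}\,y^\alpha}{\Gamma(1-\alpha)}.
\end{equation}
Next, consider the Sibuya distribution
\[
p_j:=c_\alpha\frac{\Gamma(j-\alpha)}{\Gamma(j+1)},\quad j\in\N,\qquad\text{with}\quad c_\alpha:=\frac\alpha{\Gamma(1-\alpha)}.
\]
The sequence $p_j$ decreases, $p_j\sim c_\alpha j^{-1-\alpha}$, and $\wb p_j:=\sum_{i\ge j}p_i\sim j^{-\alpha}/\Gamma(1-\alpha)$. Let $\Q_K$ be the law of the counts $(\#\{i:\xi_i=j\})_{j\in\N}$ of $K$ independent Sibuya variables $\xi_i$. If $\sum_jjc_j=n$ and $\sum_jc_j=K$, Pitman's sampling formula reads, with rising factorials,
\[
\proba\big((C_{n,j})_j=(c_j)_j\big)=\frac{n!}{(\theta+1)_{n-1}}\,\frac{(\theta/\alpha+1)_{K-1}}{\alpha\,K!}\;\Q_K\big(\{(c_j)_j\}\big).
\]
The prefactor is at most $Cn^{1-\theta}K^{\theta/\alpha-1}$. Hence there is $d_0=d_0(\alpha,\theta)$ such that, for every set $E$ of count sequences,
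\begin{equation}\label{eq:domination}
\proba\big((C_{n,j})_j\in E\big)\le Cn^{d_0-2}\max_{K\le n}\Q_K(E).
\end{equation}

\begin{lemma}\label{lem:regular}
Almost surely, $\sup_{n,j}(j/n)^\alpha K_n(j)<\infty$, and $K_n(j_n)\sim K_n\wb p_{j_n}$ for every sequence of positive integers $j_n=o(n)$.
\end{lemma}
\begin{proof}
First let $j\le n^{3/4}$. Under $\Q_K$ with $K\ge n^{7\alpha/8}$, the number of $\xi_i\ge j$ is binomial with mean $K\wb p_j\ge cn^{\alpha/8}$. By Chernoff's bound, its relative deviation from the mean exceeds $1/\log n$ with probability at most $2\exp(-cn^{\alpha/8}/\log^2n)$. By \eqref{eq:diversity}, \eqref{eq:domination} and the Borel--Cantelli lemma, $K_n(j)/(K_n\wb p_j)\to1$ almost surely, uniformly in $j\le n^{3/4}$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, applied conditionally on the frequencies, almost surely $\sup_i|A_{n,i}-nP_i^\downarrow|\le n^{2/3}$ for all large $n$. For $j>n^{3/4}$ this gives
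\[
\nu\big(n/(j+n^{2/3})\big)\le K_n(j)\le\nu\big(n/(j-n^{2/3})\big).
\]
Both claims in this range follow from \eqref{eq:diversity}, since $\nu$ vanishes on $(0,1)$.
\end{proof}

For $r\ge0$ let $I_r:=[2^r,2^{r+1})\cap\N$, and put $\wt p_j:=p_j/\sum_{i\in I_r}p_i$ for $j\in I_r$. On $I_r$ these weights decrease and are at most $C2^{-r}$. The {\em profile} of a count sequence $(c_j)_j$ is $N=(N_r)_{r\ge0}$ with $N_r=\sum_{j\in I_r}c_j$. We write $(N_{n,r})_r$ for the profile of $(C_{n,j})_j$. Call $N$ {\em $(n,A)$-admissible} if $N_r\le A(n/2^r)^\alpha$ for $2^r\le n$, and $N_r=0$ otherwise. Summing geometric series, we then have for all $h>0$
\begin{equation}\label{eq:sums}
\sum_rN_r(2^rh\wedge1)\le C(nh)^\alpha,\quad
\sum_rN_r(2^rh\wedge\sqrt h)\le Cn^\alpha h^{(1+\alpha)/2},\quad
\sum_rN_r2^r\le Cn.
\end{equation}
Let $\Omega_A$ be the event that $(N_{n,r})_r$ is $(n,A)$-admissible for every $n$. By Lemma \ref{lem:regular}, $\bigcup_{A\in\N}\Omega_A$ has probability one. From now on constants may depend on $\alpha,\theta,A$, but not on $n$ or on the scale.

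Given a profile $N$, let $\Q^N$ be the law of independent variables $\xi_1,\dots,\xi_K$, where $\xi_i$ has law $(\wt p_j)_{j\in I_{r_i}}$ and exactly $N_r$ of the indices $r_i$ equal $r$. Their counts have the law $\Q_K$ conditioned on the profile being $N$. So \eqref{eq:domination} and the Borel--Cantelli lemma give the following.

\begin{lemma}\label{lem:transfer}
Fix $A$. Let $E_n$ be sets of count sequences with $\Q^N(E_n)=O(n^{-d_0})$, uniformly over $(n,A)$-admissible $N$. Then, almost surely on $\Omega_A$, $(C_{n,j})_j\notin E_n$ for all large $n$.
\end{lemma}

\section{A functional limit theorem for eigenvalue counts}\label{sec:main}
Write $\e(x):=e^{2\pi\ii x}$ and $\psi(y):=1/2-\{y\}$, where $\{y\}$ is the fractional part. A $j$-cycle contributes the eigenvalues $\e(k/j)$, $0\le k<j$. For $x,h\in\R$ set
\[
g_j(x,h):=\psi(j(x+h))-\psi(jx),\qquad D_n(x,h):=\sum_{j=1}^nC_{n,j}\,g_j(x,h).
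\]
For $h\ge0$ we have $g_j(x,h)=\#\{k\in\Z:x<k/j\le x+h\}-jh$, so $D_n$ is the centered counting function of the introduction. Integrals in $\dd x$ are always over $[0,1]$. For uniform $U$ and $h\ge0$, the variable $g_j(U,h)$ is a centered Bernoulli variable with parameter $\{jh\}$. With $V(u):=\{u\}(1-\{u\})$, we have for $h\ge0$
\begin{equation}\label{eq:g}
\int g_j(x,h)^2\dd x=V(jh),\qquad \int\sup_{0\le h'\le h}|g_j(x,h')|\dd x\le2(jh\wedge1),
\end{equation}
and, since $-(jh\wedge1)\le g_j(x,h)\le1$,
\begin{equation}\label{eq:square}
g_j(x,h)^2\le|g_j(x,h)|\le g_j(x,h)+2(jh\wedge1).
\end{equation}

We now introduce the limits. Let $\B$ be a standard fractional Brownian motion with Hurst index $\alpha/2$, so that $\esp(\B(t)-\B(s))^2=|t-s|^\alpha$. We have $V(u)=\sum_{k\ge1}(1-\cos2\pi ku)/(\pi k)^2$ and
\begin{equation}\label{eq:power}
c_\alpha\int_0^\infty(1-e^{-zu})u^{-1-\alpha}\dd u=z^\alpha,\qquad {\rm Re}\,z\ge0.
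\end{equation}
Therefore
\begin{equation}\label{eq:sigma}
\sigma_\alpha^2:=c_\alpha\int_0^\infty V(u)u^{-1-\alpha}\dd u=\frac{(2\pi)^\alpha}{\pi^2}\cos\Big(\frac{\pi\alpha}2\Big)\zeta(2-\alpha).
\end{equation}

Let $\Lambda\subset\R^2$ be a lattice of covolume one, and $\ell(\Lambda)\le2$ the length of its shortest non-zero vector. For $s\le t$ and $R>0$, consider the triangle $\Delta_R(s,t):=\{(u,v):0<u\le R,\ su<v\le tu\}$. Define $L_R(\Lambda,\cdot)$ by $L_R(\Lambda,0)=0$ and
\[
L_R(\Lambda,t)-L_R(\Lambda,s)=\sum_{(u,v)\in\Lambda\cap\Delta_R(s,t)}u^{-1-\alpha}-(t-s)\frac{R^{1-\alpha}}{1-\alpha}.
\]
Set $L(\Lambda,t):=\lim_{R\to\infty}L_R(\Lambda,t)$. Finally, let $\calL(t):=L(\Lambda,t)$, where $\Lambda$ is independent of $\B$ and follows the Haar (that is, ${\rm SL}_2(\R)$-invariant) probability measure on lattices of covolume one.

\begin{lemma}\label{lem:L}
\begin{enumerate}[(i)]
\item The limit exists for every $\Lambda$, and for $R\ge1$ and $T>0$,
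\begin{equation}\label{eq:truncation}
\sup_{|t|\le T}|L(\Lambda,t)-L_R(\Lambda,t)|\le C_TR^{-\alpha}/\ell(\Lambda).
\end{equation}
\item The process $\calL$ is c\`adl\`ag with no fixed discontinuity. It is $(1+\alpha)/2$-self-similar, and its increments are stationary but not independent.
\item As $y\to\infty$, $\proba(\calL(1)>y)\sim3\pi^{-2}(\zeta(1+\alpha)/y)^{2/(1+\alpha)}$. In particular $\esp\calL(1)^2=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\ell=\ell(\Lambda)$, and let $S$ be a convex set of diameter $d$. The lattice lies on parallel lines at distance $1/\ell$ from each other, and has spacing $\ell$ on each. At most $1+d\ell$ lines meet $S$. On each of them, the number of lattice points in $S$ is within one of the chord length divided by $\ell$. The chord length is a unimodal function of the position of the line, bounded by $d$. So the sum of these ratios is a Riemann sum within $2d/\ell$ of the area of $S$. Thus, for $-T\le s\le t\le T$ and all $R>0$,
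\begin{equation}\label{eq:Gauss}
\mathcal E_R(s,t):=\#(\Lambda\cap\Delta_R(s,t))-\frac{(t-s)R^2}2\quad\text{satisfies}\quad|\mathcal E_R(s,t)|\le C_T\frac{1+R}{\ell}.
\end{equation}
The increment of $L_{R'}-L_R$ over $(s,t]$ is $\int_{(R,R']}u^{-1-\alpha}\dd\mathcal E_u(s,t)$. Integration by parts proves (i).

(ii) By (i) the paths are c\`adl\`ag. They jump exactly at the slopes $v/u$ of the primitive vectors with $u>0$, by $\zeta(1+\alpha)u^{-1-\alpha}$. A given line almost surely contains no non-zero lattice point, so there is no fixed discontinuity. Self-similarity and stationarity of the increments follow from the invariance of the Haar measure under $(u,v)\mapsto(u\sqrt a,v/\sqrt a)$ and $(u,v)\mapsto(u,v-su)$. A jump larger than $\zeta(1+\alpha)$ occurs in $(0,1]$ with positive probability. Two such jumps never occur, since they would give two lattice vectors with determinant in $(0,1)$. So the number of these jumps is not Poisson, and $\calL$ is not a L\'evy process.

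(iii) By (i), $L(\Lambda,1)$ is bounded on $\{\ell\ge1/2\}$. If $\ell<1/2$, take $R=1/(2\ell)$. Then $\Delta_R(0,1)$ contains no lattice points other than multiples of a shortest vector $(u,v)$, which we choose with $u\ge0$. By \eqref{eq:truncation},
\[
L(\Lambda,1)=\zeta(1+\alpha)u^{-1-\alpha}{\bf 1}_{\{0<v\le u\}}+O(\ell^{\alpha-1}).
\]
A Borel subset $S$ of the open right half of the unit disc contains at most one primitive vector. By Siegel's mean value formula \cite{Si}, it contains one with probability $6|S|/\pi^2$. So the first term has the stated tail, while $\proba(\ell^{\alpha-1}>y)=O(y^{-2/(1-\alpha)})$ is of smaller order.
\end{proof}

We consider sequences of scales such that
\begin{equation}\label{eq:scales}
\delta_n\to0,\qquad n\delta_n\to\infty,\qquad K_n\delta_n\to\kappa\in[0,\infty].
\end{equation}
By \eqref{eq:diversity}, $\kappa=\mathsf s_{\alpha,\theta}\lim n^\alpha\delta_n$. Set
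\[
(\tau_n,\calZ_\kappa):=\begin{cases}\big((K_n\delta_n^\alpha)^{1/2},\ \sigma_\alpha\B+\sqrt\kappa\,c_\alpha\calL\big),&\text{if }\kappa<\infty,\\[2pt]
\big(K_n\delta_n^{(1+\alpha)/2},\ c_\alpha\calL\big),&\text{if }\kappa=\infty.\end{cases}
\]

\begin{theorem}\label{thm:1}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$. Almost every realization of the Chinese restaurant process has the following property. For every sequence $(\delta_n)_{n\in\N}$ satisfying \eqref{eq:scales},
\[
\Big(\frac{D_n(U,\delta_nt)}{\tau_n}\Big)_{t\in[0,1]}\Rightarrow\big(\calZ_\kappa(t)\big)_{t\in[0,1]}
\]
in $D([0,1])$ with the $J_1$ topology, where the realization is held fixed and $U$ is uniform on $[0,1]$.
\end{theorem}

In the terminology of \cite{GW}, this is almost sure weak convergence, here with respect to the $\sigma$-algebra generated by all the permutations. The exceptional null set does not depend on $(\delta_n)_{n\in\N}$.

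In the proof we use the deterministic normalization
\[
b_n(\delta):=(n\delta)^{\alpha/2}+n^\alpha\delta^{(1+\alpha)/2},
\]
and abbreviate $\delta=\delta_n$ and $b=b_n(\delta)$. Note that $1\le b\le2n^\alpha$ for $\delta\in[1/n,1]$. Under \eqref{eq:scales} we have $b\to\infty$, and the limits
\[
\rho_1:=\lim(K_n\delta^\alpha)^{1/2}/b,\qquad\rho_2:=\lim K_n\delta^{(1+\alpha)/2}/b
\]
exist and are finite. If $\kappa<\infty$, then $\rho_1>0$ and $\rho_2=\sqrt\kappa\rho_1$. If $\kappa=\infty$, then $\rho_1=0<\rho_2$. So we have to show that
\begin{equation}\label{eq:goal}
D_n(U,\delta\,\cdot)/b\Rightarrow X:=\rho_1\sigma_\alpha\B+\rho_2c_\alpha\calL.
\end{equation}
It suffices to do so for $\delta_n\in\calG_n:=n^{-3}\N\cap[1/n,1]$. Indeed, rounding $\delta_n$ up to $\calG_n$ changes the time parameter and $b$ by factors tending to one, and $X$ is almost surely continuous at $t=1$.

\subsection{The lattice part}
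We first average each cycle length over its dyadic block. Set
\[
\wb g_r:=\sum_{j\in I_r}\wt p_jg_j,\qquad\wb D_n:=\sum_rN_{n,r}\wb g_r,\qquad g_r^*(x):=\sup_{0\le t\le1}|\wb g_r(x,\delta t)|.
\]
Consider the lattices
\[
\Lambda_{x,\delta}:=\big\{\big(j\sqrt\delta,(k-jx)/\sqrt\delta\big):j,k\in\Z\big\}.
\]
The point indexed by $(j,k)$ lies in $\Delta_{J\sqrt\delta}(0,t)$ exactly when $1\le j\le J$ and $x<k/j\le x+\delta t$. Let $\delta\le1$ and $\epsilon<1$. If $\ell(\Lambda_{x,\delta})\le\epsilon$, then $jx$ is within $\epsilon\sqrt\delta$ of an integer for some $1\le j\le\epsilon/\sqrt\delta$. The set of such $x$ has measure at most $2\epsilon^2$, whence
\begin{equation}\label{eq:short}
\int\ell(\Lambda_{x,\delta})^{-1}\dd x\le C.
\end{equation}

\begin{lemma}\label{lem:gbar}
For $0<\delta\le1$ and $r\ge0$, $\int g_r^*\dd x\le C(2^r\delta\wedge\sqrt\delta)$. Consequently, on $\Omega_A$,
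\begin{equation}\label{eq:Dbar}
\int\sup_{0\le t\le1}|\wb D_n(x,\delta t)|\dd x\le Cn^\alpha\delta^{(1+\alpha)/2}.
\end{equation}
\end{lemma}
\begin{proof}
The bound $C2^r\delta$ follows from \eqref{eq:g}, so assume $2^r\sqrt\delta\ge1$. For $\Lambda=\Lambda_{x,\delta}$,
\[
\sum_{j\le J}g_j(x,\delta t)=\mathcal E_{J\sqrt\delta}(0,t)-tJ\delta/2.
\]
By \eqref{eq:Gauss}, this is at most $C2^r\sqrt\delta/\ell(\Lambda)$ in absolute value for $J\le2^{r+1}$ and $t\in[0,1]$. Abel summation gives $g_r^*(x)\le C\sqrt\delta/\ell(\Lambda_{x,\delta})$. We conclude by \eqref{eq:short} and \eqref{eq:sums}.
\end{proof}

\begin{proposition}\label{prop:lattice}
Almost surely, for every sequence satisfying \eqref{eq:scales}, $\wb D_n(U,\delta\,\cdot)/b\Rightarrow\rho_2c_\alpha\calL$ in $D([0,1])$.
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{eq:approx}
\int\sup_{0\le t\le1}\Big|\frac{\wb D_n(x,\delta t)}{c_\alpha K_n\delta^{(1+\alpha)/2}}-L(\Lambda_{x,\delta},t)\Big|\dd x\to0.
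\end{equation}
Errors below are measured in this norm, after this normalization. Fix $R\ge2$, and choose $r_\pm$ with $2^{r_\pm}\sqrt\delta\in[R^{\pm1},2R^{\pm1})$. By Lemma \ref{lem:gbar} and admissibility, the blocks with $r\notin[r_-,r_+)$ contribute $O(R^{\alpha-1}+R^{-\alpha})$.

In the remaining blocks $j\to\infty$ and $j\le2R\sqrt n$. So Lemma \ref{lem:regular} gives $N_{n,r}\wt p_j\sim c_\alpha K_nj^{-1-\alpha}$ uniformly. By \eqref{eq:g}, replacing the former weights by the latter costs $o(1)$. Adding the terms $j<2^{r_-}$ with the new weights costs $O(R^{\alpha-1})$. With $J=2^{r_+}-1$, we arrive at
\[
\sum_{j\le J}(j\sqrt\delta)^{-1-\alpha}g_j(x,\delta t)=L_{J\sqrt\delta}(\Lambda_{x,\delta},t)+O(\delta^{(1-\alpha)/2}),
\]
where we used $\sum_{j\le J}j^{-\alpha}=J^{1-\alpha}/(1-\alpha)+O(1)$. By \eqref{eq:truncation} and \eqref{eq:short}, replacing $L_{J\sqrt\delta}$ by $L$ costs $O(R^{-\alpha})$. Letting $n\to\infty$ and then $R\to\infty$ proves \eqref{eq:approx}.

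The equidistribution theorem for closed horocycles (\cite{Sa}; see \cite[Theorem 1]{M}) states that the law of $\Lambda_{U,\delta}$ converges weakly to the Haar probability measure as $\delta\to0$. Almost every lattice has no non-zero point on the boundary of any $\Delta_R(0,1)$ with $R\in\N$. At such a lattice, each map $\Lambda\mapsto L_R(\Lambda,\cdot)\in D([0,1])$ is continuous. Indeed, it involves finitely many points, and points on a common ray remain on a common ray when the lattice is perturbed. By \eqref{eq:truncation}, $\Lambda\mapsto L(\Lambda,\cdot)$ is continuous there too. The continuous mapping theorem and \eqref{eq:approx} complete the proof.
\end{proof}

\subsection{Two lemmas for concentration}
For $0<\delta\le1$, call a complex measure $\mu$ on $\R/\Z$ {\em $\delta$-spread} if $|\mu|(I)\le\delta$ for every arc $I$ of length $\delta$. Such a measure is nearly orthogonal to most dilates of $\psi$.

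\begin{lemma}\label{lem:spread}
If $\mu$ is $\delta$-spread, then for all $r\ge0$,
\[
\sum_{j\in I_r}\wt p_j\Big|\int\psi(jy)\,\mu({\rm d}y)\Big|^2\le C(2^{-r}+\delta)^{2/3}.
\]
\end{lemma}
\begin{proof}
Splitting $\mu$ into four parts, we may assume $\mu\ge0$. Its total mass is at most $2$, and arcs of length $1/M$ have mass at most $1/M+\delta$. The Fej\'er kernel of order $2M$ is at most $CM/(1+M^2y^2)$ for $|y|\le1/2$. Integrating it at $y-y'$ against $\mu({\rm d}y)\mu({\rm d}y')$ gives
\[
\sum_{m=1}^M|\widehat\mu(m)|^2\le C(1+M\delta).
\]
Put $\eta=2^{-r}+\delta$. Taking $M=2^{r+1}k$, we get $\sum_{j\in I_r}\wt p_j|\widehat\mu(kj)|^2\le Ck\eta$ for all $k\in\N$. The Erd\H os--Tur\'an inequality, applied to the image of $\mu$ under $y\mapsto jy$, gives for all $H\in\N$
\[
\Big|\int\psi(jy)\,\mu({\rm d}y)\Big|\le\frac CH+C\sum_{k=1}^H\frac{|\widehat\mu(kj)|}k.
\]
By Minkowski's inequality, the square root of the sum in the statement is at most $C(1/H+\sqrt{H\eta})$. Take $H=\lceil\eta^{-1/3}\rceil$.
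\end{proof}

Under $\Q^N$, write $\esp_i$ for the conditional expectation given $\xi_1,\dots,\xi_i$. The next lemma uses the usual exponential martingale bound, as in Freedman \cite{F}.

\begin{lemma}\label{lem:martingale}
Let $n\ge2$, let $N$ be $(n,A)$-admissible, and let $\delta\in[1/n,1]$ and $0<\lambda\le1\wedge(n^{\alpha/16}/b)$. Under $\Q^N$, let $T_i$ be complex functions of $\xi_1,\dots,\xi_i$ such that
\[
|T_i|\le A'\lambda(2^{r_i}\delta\wedge1),\qquad\esp_{i-1}|T_i|^2\le A'\lambda^2(2^{-r_i}+\delta)^{2/3}.
\]
Then there are $c,C>0$, depending only on $\alpha,A,A'$, such that for all $y>0$,
\[
\Q^N\Big(\Big|\sum_i(T_i-\esp_{i-1}T_i)\Big|>y\Big(\lambda+\frac1{\log n}\Big)\Big)\le Cn^{-cy}.
\]
\end{lemma}
\begin{proof}
Use the first hypothesis when $2^{r_i}\le\delta^{-3/4}$, and the second otherwise. By admissibility,
\[
\sum_i\esp_{i-1}|T_i|^2\le C\lambda^2n^\alpha\delta^{1/2+3\alpha/4}\le C\lambda^2(n\delta)^\alpha\delta^{1/4}.
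\]
Since $b^2\ge(n\delta)^\alpha(1+n^\alpha\delta)\ge(n\delta)^\alpha(n^\alpha\delta)^{1/4}$, this is at most $C\lambda^2b^2n^{-\alpha/4}\le Cn^{-\alpha/8}$.

Let $d_i$ be the real part of $T_i-\esp_{i-1}T_i$, so that $|d_i|\le2A'\lambda$. For $u>0$,
\[
\esp_{i-1}e^{\pm ud_i}\le\exp\big(u^2e^{2A'\lambda u}\,\esp_{i-1}d_i^2\big).
\]
Choose $u=\alpha(32A')^{-1}\log n/(\lambda+1/\log n)$. Then $u^2e^{2A'\lambda u}\le Cn^{\alpha/16}\log^4n$, and hence $\esp\exp(\pm u\sum_id_i)\le C$. Apply Markov's inequality, and treat the imaginary part in the same way.
\end{proof}

\subsection{Characteristic functions}
\begin{proposition}\label{prop:fdd}
Fix $t_1,\dots,t_d\in[0,1]$ and $a_1,\dots,a_d\in\R$. Almost surely, for every sequence $\delta_n\in\calG_n$ satisfying \eqref{eq:scales},
\begin{equation}\label{eq:cf}
\int\exp\Big(\frac\ii b\sum_{k=1}^da_kD_n(x,\delta t_k)\Big)\dd x\to\esp\exp\Big(\ii\sum_{k=1}^da_kX(t_k)\Big),
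\end{equation}
where the expectation is over $\B$ and $\calL$ only.
\end{proposition}
\begin{proof}
We work on $\Omega_A$, and let constants depend on $d$ and the $a_k$. Put $\omega_j:=j\delta\wedge1$ and
\[
G_j(x):=\sum_ka_kg_j(x,\delta t_k),\qquad\Phi_j:=\int e^{\ii G_j/b}\dd x.
\]
We have $|G_j|\le C$, $\int G_j\dd x=0$ and $\int|G_j|\dd x\le C\omega_j$. Hence
\begin{equation}\label{eq:Phi}
\Phi_j=1-\frac1{2b^2}\int G_j^2\dd x+O(\omega_j/b^3)=1+O(\omega_j/b^2).
\end{equation}
We only consider scales with $b\ge b_0$, where the constant $b_0$ ensures $|\Phi_j-1|\le1/2$. The function $\phi_j:=e^{\ii G_j/b}/\Phi_j$ has integral one, and
\begin{equation}\label{eq:phi}
|\phi_j|\le1+C\omega_j/b^2,\qquad|\phi_j-1-\ii G_j/b|\le C(|G_j|+\omega_j)/b^2.
\end{equation}
The left-hand side of \eqref{eq:cf} equals
\begin{equation}\label{eq:factor}
\Big(\prod_j\Phi_j^{C_{n,j}}\Big)F_n,\qquad\text{with}\quad F_n:=\int\prod_j\phi_j^{C_{n,j}}\dd x.
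\end{equation}

{\em Step 1: the first factor.} Consider the measure that puts mass $C_{n,j}/(K_n\delta^\alpha)$ at $j\delta$ for each $j$. By Lemma \ref{lem:regular}, its mass on $[u,\infty)$ is at most $Cu^{-\alpha}$, with $C$ depending on the realization, and converges to $u^{-\alpha}/\Gamma(1-\alpha)$ for each $u>0$. The function $V$ is even and continuous, and $V(u)\le|u|\wedge1$. So by \eqref{eq:sigma},
\[
\frac1{K_n\delta^\alpha}\sum_jC_{n,j}V(j\delta t)\to\sigma_\alpha^2|t|^\alpha,\qquad t\in\R.
\]
By \eqref{eq:g} and polarization,
\[
\int G_j^2\dd x=\frac12\sum_{k,k'}a_ka_{k'}\big(V(j\delta t_k)+V(j\delta t_{k'})-V(j\delta(t_k-t_{k'}))\big).
\]
Also $\sum_jC_{n,j}\omega_j\le Cb^2$ by \eqref{eq:sums}. Taking logarithms in \eqref{eq:Phi}, we obtain
\[
\prod_j\Phi_j^{C_{n,j}}\to\esp\exp\Big(\ii\rho_1\sigma_\alpha\sum_ka_k\B(t_k)\Big).
\]

{\em Step 2: a consequence of Lemma \ref{lem:spread}.} Put $t_0=0$. Suppose that, for each $j\in I_r$, $f_j(x)$ is a $1$-periodic step function of $jx$ with integral zero, that $|f_j|\le\epsilon$, and that $f_j$ jumps only where $j(x+\delta t_k)\in\Z$ for some $0\le k\le d$. Such a function is determined by its jumps, so almost everywhere
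\[
f_j(x)=\sum_{k=0}^dc_{j,k}\,\psi(j(x+\delta t_k)),\qquad|c_{j,k}|\le2\epsilon.
\]
If $W$ is $1$-periodic and $|W|\le1$, the measures $W(y-\delta t_k)\dd y$ are $\delta$-spread. Therefore
\begin{equation}\label{eq:step}
\sum_{j\in I_r}\wt p_j\Big|\int Wf_j\dd x\Big|^2\le C\epsilon^2(2^{-r}+\delta)^{2/3}.
\end{equation}
This applies to $f_j=\phi_j-1$ with $\epsilon=C/b$, and to $f_j=\phi_j-1-\ii G_j/b$ with $\epsilon=C/b^2$.

{\em Step 3: concentration of $F_n$.} Let $\wb\phi_r:=\sum_{j\in I_r}\wt p_j\phi_j$ and $\wb F_n:=\int\prod_r\wb\phi_r^{N_{n,r}}\dd x$. Under $\Q^N$, with $N$ admissible, telescoping gives
\[
\int\prod_i\phi_{\xi_i}\dd x-\int\prod_r\wb\phi_r^{N_r}\dd x=\sum_i(T_i-\esp_{i-1}T_i),
\]
where
\[
T_i:=\int W_i(\phi_{\xi_i}-1)\dd x,\qquad W_i:=\prod_{i'<i}\phi_{\xi_{i'}}\prod_{i'>i}\wb\phi_{r_{i'}}.
\]
The function $W_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. By \eqref{eq:phi} and \eqref{eq:sums}, $|W_i|\le\exp(C(n\delta)^\alpha/b^2)\le C$. So \eqref{eq:phi} and \eqref{eq:step} verify the hypotheses of Lemma \ref{lem:martingale} with $\lambda=1/b$. Choose $y$ with $cy\ge d_0+3$, take a union bound over $\delta\in\calG_n$, and apply Lemma \ref{lem:transfer}. Almost surely on $\Omega_A$, for all large $n$ and all $\delta\in\calG_n$ with $b\ge b_0$,
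\[
|F_n-\wb F_n|\le y(1/b+1/\log n).
\]

{\em Step 4: the limit of $\wb F_n$.} Let $\wb G_r:=\sum_{j\in I_r}\wt p_jG_j$. We claim that
\[
\int\big|\wb\phi_r-e^{\ii\wb G_r/b}\big|\dd x\le\int\Big|\wb\phi_r-1-\frac{\ii\wb G_r}b\Big|\dd x+\frac C{b^2}\int|\wb G_r|\dd x\le\frac C{b^2}\Big(2^r\delta\wedge(2^{-r}+\delta)^{1/3}\Big).
\]
The integral of $|\wb G_r|$ is bounded by Lemma \ref{lem:gbar}. For the other integral in the middle, the bound $C2^r\delta/b^2$ comes from \eqref{eq:phi}. The second bound comes from \eqref{eq:step} and the Cauchy--Schwarz inequality, with $W$ the conjugate phase of $\wb\phi_r-1-\ii\wb G_r/b$.

All partial products of the $\wb\phi_r$ are bounded as in Step 3. We telescope and split the sum over $r$ at $2^r\delta=\epsilon$, for a fixed $\epsilon\in(0,1)$. This gives
\[
\Big|\wb F_n-\int\exp\Big(\frac\ii b\sum_ka_k\wb D_n(x,\delta t_k)\Big)\dd x\Big|\le C\frac{(n\delta)^\alpha}{b^2}\Big(\epsilon^{1-\alpha}+\epsilon^{-\alpha}(\delta/\epsilon)^{1/3}\Big).
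\]
Let $n\to\infty$ and then $\epsilon\to0$. By Proposition \ref{prop:lattice}, $\wb F_n\to\esp\exp(\ii\rho_2c_\alpha\sum_ka_k\calL(t_k))$. Together with \eqref{eq:factor} and Steps 1 and 3, this proves \eqref{eq:cf}.
\end{proof}

\subsection{Tightness}
Set $D_n^\circ:=D_n-\wb D_n$, $\beta:=8/(\alpha(1-\alpha))$, $\gamma:=1/(16\beta)$, and
\[
\calM_m(x):=\max_{0\le k<2^m}\big|D_n^\circ(x+k2^{-m}\delta,2^{-m}\delta)\big|.
\]

\begin{proposition}\label{prop:max}
Almost surely on $\Omega_A$, for all large $n$, all $\delta\in\calG_n$ and all $m\ge0$ with $2^m\le b^\beta$,
\[
\int\calM_m\dd x\le Cb\,(m+1)2^{-\gamma m}.
\]
\end{proposition}
\begin{proof}
We bound the maximum by the logarithm of a sum of exponentials, and follow the integral of this logarithm as the cycle lengths are revealed. Work under $\Q^N$, with $N$ admissible. Put $h=2^{-m}\delta$, $x_k=x+kh$ and $\lambda=2^{\gamma m}/(2b)$. Since $2^{\gamma m}\le b^{1/16}$ and $1\le b\le2n^\alpha$, we have $\lambda\le1/2$ and $\lambda b\le n^{\alpha/16}$. Define
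\[
z_i(x,k):=g_{\xi_i}(x_k,h)-\wb g_{r_i}(x_k,h),\qquad Y_i(x):=\sum_{0\le k<2^m}\ \sum_{\varepsilon=\pm1}\exp\Big(\varepsilon\lambda\sum_{i'\le i}z_{i'}(x,k)\Big).
\]
Let $\pi_i(x,k,\varepsilon)$ be the term $(k,\varepsilon)$ of $Y_{i-1}(x)$ divided by $Y_{i-1}(x)$. These weights sum to one and depend only on $\xi_1,\dots,\xi_{i-1}$. By \eqref{eq:square} and $|\wb g_r(x_k,h)|\le1\wedge2g_r^*(x)$,
\[
z_i^2\le2z_i+4(2^{r_i+1}h\wedge1)+8g_{r_i}^*.
\]
We have $|\lambda z_i|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. It follows that
\begin{equation}\label{eq:potential}
\log Y_i-\log Y_{i-1}\le\sum_{k,\varepsilon}(\varepsilon\lambda+2\lambda^2)\pi_iz_i+8\lambda^2\big((2^{r_i}h\wedge1)+g_{r_i}^*\big).
\end{equation}
The integral of the sum on the right is $T_i-\esp_{i-1}T_i$, where
\[
T_i:=\int\sum_{k,\varepsilon}(\varepsilon\lambda+2\lambda^2)\,\pi_i(x,k,\varepsilon)\,g_{\xi_i}(x_k,h)\dd x.
\]

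By \eqref{eq:g}, $|T_i|\le C\lambda(2^{r_i}\delta\wedge1)$. Moreover $T_i=\int\psi(\xi_iy)\,\mu_i({\rm d}y)$, where the signed measure $\mu_i$ on $\R/\Z$ is defined by
\[
\int f\dd\mu_i=\int\sum_{k,\varepsilon}(\varepsilon\lambda+2\lambda^2)\,\pi_i(x,k,\varepsilon)\big(f(x_{k+1})-f(x_k)\big)\dd x.
\]
All the points $x_k$ lie in $[x,x+\delta]$. So a given arc of length $\delta$ receives mass only from a set of $x$ of measure at most $2\delta$, and $\mu_i/(8\lambda)$ is $\delta$-spread. Since $\mu_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, Lemma \ref{lem:spread} verifies the second hypothesis of Lemma \ref{lem:martingale}. Therefore $|\sum_i(T_i-\esp_{i-1}T_i)|\le C$ outside an event of probability $O(n^{-d_0-4})$.

Outside this event, integrate \eqref{eq:potential} and sum over $i$. By \eqref{eq:sums} and Lemma \ref{lem:gbar},
\[
\lambda\int\max_k\Big|\sum_iz_i(x,k)\Big|\dd x\le\int\log Y_K\dd x\le\log2^{m+1}+C+C\lambda^2\big(b^22^{-\alpha m}+b\big).
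\]
Here $\lambda^2b^22^{-\alpha m}\le1$ because $2\gamma\le\alpha$, and $\lambda^2b\le b^{-7/8}\le1$. So the right-hand side is at most $C(m+1)$. There are $O(n^3\log n)$ pairs $(\delta,m)$, and Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Fix a realization in some $\Omega_A$ for which \eqref{eq:diversity} and Propositions \ref{prop:lattice} and \ref{prop:max} hold, and for which Proposition \ref{prop:fdd} holds for all rational $t_k$ and $a_k$. Let $\delta_n\in\calG_n$ satisfy \eqref{eq:scales}.

Let $m_*$ be the largest integer with $2^{m_*}\le b^\beta$, and $h_*:=2^{-m_*}\delta$. Since $b^\beta\ge(n\delta)^{4/(1-\alpha)}\ge n\delta$, we have $nh_*\le2$. By dyadic chaining, if $s,t\in[0,1]$ are multiples of $2^{-m_*}$ with $|s-t|\le2^{-m_0}$, then
\begin{equation}\label{eq:chain}
|D_n^\circ(x,\delta t)-D_n^\circ(x,\delta s)|\le2\sum_{m=m_0}^{m_*}\calM_m(x).
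\end{equation}
It remains to bound $D_n^\circ(y,h)$ for $y=x+kh_*$, $0\le k<2^{m_*}$ and $0\le h\le h_*$. As functions of $h$, both $D_n$ and $\wb D_n$ have only positive jumps. Between the jumps they have constant slopes, which are $O(n)$ by \eqref{eq:sums}.

If $\kappa=0$, we use the resulting bound $|D_n(y,h)|\le|D_n(y,h_*)|+C$. It gives
\[
|D_n^\circ(y,h)|\le\calM_{m_*}(x)+4\sup_{0\le t\le1}|\wb D_n(x,\delta t)|+C,
\]
and the integral of the supremum is $o(b)$ by \eqref{eq:Dbar}. If $\kappa>0$, then $n\delta\ge cn^{1-\alpha}$, so $h_*=O(n^{-4})$. The jumps of $D_n^\circ$ occur at fractions with denominator less than $2n$, which are more than $1/(4n^2)$ apart. So for large $n$ there is at most one in $(y,y+h_*]$, and $|D_n^\circ(y,h)|\le\calM_{m_*}(x)+C$.

In both cases, \eqref{eq:chain} and Proposition \ref{prop:max} give
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1b\int\sup_{\substack{s,t\in[0,1]\\|s-t|\le\eta}}|D_n^\circ(x,\delta t)-D_n^\circ(x,\delta s)|\dd x=0.
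\]
Thus $D_n^\circ(U,\delta\,\cdot)/b$ is tight, with continuous limit points. By Proposition \ref{prop:lattice} and \cite[Corollary VI.3.33]{JS}, $D_n(U,\delta\,\cdot)/b$ is tight. Each limit point is the sum of a continuous process and a copy of $\rho_2c_\alpha\calL$, so it has no fixed discontinuity. By Proposition \ref{prop:fdd} and the continuity of characteristic functions, its finite-dimensional distributions at rational times are those of $X$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Comparison with \texorpdfstring{$(0,\theta)$}{(0,theta)}-permutations}
For a $(0,\theta)$-permutation and a fixed irrational $x$, \cite[Theorem 3]{Bmeso} states that $D_n(x,\delta_n)$, centered by its mean, is asymptotically normal with variance $(\theta/6)\log(n\delta_n)$ on all mesoscopic scales. There the randomness is that of the permutation. In our Gaussian regime the logarithm is replaced by a power, and $\sigma_\alpha^2\to1/6$ as $\alpha\downarrow0$. The lattice regime has no counterpart in that theorem.

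\begin{remark}
The transition is an arithmetic effect. Suppose that the non-zero entries of $M_n$ are replaced by independent uniform points of the unit circle, as in \cite{NN,Bmeso}. The eigenvalues of each cycle are then rotated independently. Given the permutation, the characteristic function of the counts is exactly the first factor in \eqref{eq:factor}. Step 1, with $b$ replaced by $(K_n\delta_n^\alpha)^{1/2}$, shows that the finite-dimensional distributions then converge to those of $\sigma_\alpha\B$ on all mesoscopic scales.
\end{remark}

\begin{remark}
A different phase transition is known for the individual counts $C_{n,j}$, at lengths $j$ of order $n^{\alpha/(1+\alpha)}$; see Banderier, Kuba and Wallner \cite{BKW} and Garza and Wang \cite{GW2}. At our critical scale the two relevant lengths are $n^{\alpha/2}$ and $n^\alpha$, which lie on either side of that threshold.
\end{remark}

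\begin{remark}\label{rem:variance}
The variance does not locate the transition. For $x\in(-\delta,0)$ we have $g_j(x,\delta)\ge1-2(j\delta\wedge1)$, so $D_n(x,\delta)\ge K_n-C(n\delta)^\alpha$. Hence $\int D_n(x,\delta_n)^2\dd x\ge K_n^2\delta_n/4$ for large $n$. This is much larger than $K_n\delta_n^\alpha$ as soon as $\delta_n\gg n^{-\alpha/(1-\alpha)}$. That range covers part of the Gaussian regime for every $\alpha$, and all of it for $\alpha\ge1/2$.
\end{remark}

\section{Mesoscopic fluctuations for linear statistics of eigenvalues}\label{sec:linear}
In this section and the next, we fix a realization as in the proof of Theorem \ref{thm:1} and a sequence satisfying \eqref{eq:scales}. Write $X_n(t):=D_n(U,\delta_nt)/\tau_n$ for $t\in\R$, and $\varpi(t):=|t|^{\alpha/2}+|t|^{(1+\alpha)/2}$. Both applications rest on the following lemma.

\begin{lemma}\label{lem:integrals}
Let $s\in\R$, and let $\mu$ be a complex Radon measure on $\R\setminus\{s\}$ with $\int\varpi(t-s)\,|\mu|({\rm d}t)<\infty$. Then
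\[
\int(X_n(t)-X_n(s))\,\mu({\rm d}t)\Rightarrow\int(\calZ_\kappa(t)-\calZ_\kappa(s))\,\mu({\rm d}t),
\]
jointly for finitely many pairs $(s,\mu)$.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:1} with the scale $2T\delta_n$ and the base point $U-T\delta_n$, which is uniform modulo one. By self-similarity and stationarity of the increments of $\B$ and $\calL$, we get $X_n\Rightarrow\calZ_\kappa$ in $D([-T,T])$ for every $T>0$.

Proposition \ref{prop:max} with $m=0$ and \eqref{eq:Dbar} give $\int|D_n(x,h)|\dd x\le Cb_n(h)$ for large $n$ and all $h\in\calG_n$. By \eqref{eq:g}, $\int|D_n(x,h)-D_n(x,h')|\dd x\le2n|h-h'|$. This extends the bound to $h\in[1/n,1]$, and also to $h\in[0,1/n]$, where $nh\le(nh)^{\alpha/2}$. Periodicity extends it to $h>1$. Since $b_n(\delta_nt)\le b_n(\delta_n)\varpi(t)$ for $t\ge0$, we obtain for large $n$
\begin{equation}\label{eq:moment}
\esp|X_n(t)-X_n(s)|\le C\varpi(t-s),\qquad s,t\in\R,
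\end{equation}
where the expectation is over $U$, and $C$ may depend on the realization and on $\kappa$. By Fatou's lemma the same bound holds for $\calZ_\kappa$.

Restricted to $\epsilon\le|t-s|\le1/\epsilon$, the integral is a functional that is $J_1$-continuous at every path which is continuous at $s$ and at the atoms of $\mu$. Almost every path of $\calZ_\kappa$ is of this kind. By \eqref{eq:moment}, the rest of the integral tends to zero in $L^1$ as $\epsilon\to0$, uniformly in large $n$ and also for the limit.
\end{proof}

Let $\e(\theta_{n,1}),\dots,\e(\theta_{n,n})$ be the eigenvalues of $M_n$. For a compactly supported $f:\R\to\R$ of bounded variation, set
\[
S_n(f):=\sum_{i=1}^n\sum_{k\in\Z}f\Big(\frac{\theta_{n,i}+k-U}{\delta_n}\Big),\qquad\widehat f(\xi):=\int_\R f(t)\e(-\xi t)\dd t.
\]

\begin{theorem}
For almost every realization and every sequence satisfying \eqref{eq:scales}, jointly for finitely many compactly supported functions $f$ of bounded variation,
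\[
\frac1{\tau_n}\Big(S_n(f)-n\delta_n\int_\R f(t)\dd t\Big)\Rightarrow-\int_\R\calZ_\kappa(t)\dd f(t).
\]
If $\kappa=0$, the limit is centered Gaussian with variance $c_\alpha\zeta(2-\alpha)\int_\R|\xi|^{1-\alpha}|\widehat f(\xi)|^2\dd\xi$.
\end{theorem}
\begin{proof}
For almost every $U$, the functions $f$ and $X_n$ have no common discontinuity. The left-hand side is then $\int f\dd X_n=-\int X_n\dd f$, and Lemma \ref{lem:integrals} applies with $s=0$. For the variance, use the harmonizable representation
\begin{equation}\label{eq:harmonic}
\sigma_\alpha\B(t)=\frac{\sqrt{c_\alpha\zeta(2-\alpha)}}{2\pi}\int_\R(\e(\xi t)-1)|\xi|^{-(1+\alpha)/2}\,\mathcal W({\rm d}\xi),
\end{equation}
where $\mathcal W$ is a Hermitian complex Gaussian white noise. The constant follows from \eqref{eq:power} and \eqref{eq:sigma}.
\end{proof}

\section{Mesoscopic fluctuations for characteristic polynomials}\label{sec:log}
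Let $\widehat\chi_n(z):=\det(I-zM_n)$. For $|z|\le1$ with $\widehat\chi_n(z)\ne0$, we take
\[
\log\widehat\chi_n(z):=\sum_jC_{n,j}\log(1-z^j),
\]
with principal branches. We parametrize points near $\e(U)$ as $\e(U+\delta_nw)$ with ${\rm Im}\,w\ge0$, so that real $w$ correspond to the unit circle. For a function $Y$ on $\R$, set
\[
\mathcal CY(w):=-\int_\R\big(Y(t)-Y({\rm Re}\,w)\big)\Big(\frac1{t-w}-\frac1{t-\ii}\Big)\dd t,\qquad\mathcal HY(w):=\mathcal CY(w)-\mathcal CY(0).
\]

\begin{theorem}\label{thm:poly}
For almost every realization and every sequence satisfying \eqref{eq:scales},
\[
\Big(\frac{\log\widehat\chi_n(\e(U+\delta_nw))-\log\widehat\chi_n(\e(U))}{\tau_n}\Big)_{{\rm Im}\,w\ge0}\Rightarrow\big(\mathcal H\calZ_\kappa(w)\big)_{{\rm Im}\,w\ge0}
\]
in the sense of finite-dimensional distributions. If $\kappa=0$, the limit is a centered complex Gaussian field $\eta$ with $\esp\,\eta(w)\eta(w')=0$ and
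\[
\esp\,\eta(w)\wb{\eta(w')}=(2\pi)^\alpha\zeta(2-\alpha)\Big((-\ii w)^\alpha+(\ii\wb{w'})^\alpha-(\ii\wb{w'}-\ii w)^\alpha\Big).
\]
In that case, $\tau_n^{-1}\log|\widehat\chi_n(\e(U+\delta_nt))/\widehat\chi_n(\e(U))|$, $t\in\R$, converges to $\pi\sigma_\alpha\B$ in finite-dimensional distributions.
\end{theorem}
\begin{proof}
For ${\rm Im}\,w>0$ and $\xi\in\R$, the residue theorem gives
\begin{equation}\label{eq:residue}
\mathcal C[\e(\xi\,\cdot)](w)=-2\pi\ii\,\big(\e(\xi w)-\e(\xi\ii)\big){\bf 1}_{\{\xi>0\}}.
\end{equation}
The Fourier series $\psi(y)=\sum_{k\ne0}\e(ky)/(2\pi\ii k)$ has bounded symmetric partial sums. So for $a>0$,
\[
\mathcal C[\psi(y+a\,\cdot)](w)=\log(1-\e(y+aw))-\log(1-\e(y+a\ii)).
\]
For $w$ in a bounded set, the kernel of $\mathcal C$ is at most $C/(|t-{\rm Re}\,w|(1+|t|))$ in absolute value. By dominated convergence, both identities extend to real $w$, the second provided that $y+aw\notin\Z$. Take $y=jU$ and $a=j\delta_n$, and sum over the cycles. For each $w$ and almost every $U$, the left-hand side in the theorem equals $\mathcal HX_n(w)$.

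Since $\alpha/2>0$ and $(1+\alpha)/2<1$, the kernel satisfies the condition of Lemma \ref{lem:integrals} with $s={\rm Re}\,w$. This proves the convergence. If $\kappa=0$, then \eqref{eq:harmonic}, \eqref{eq:residue} and the stochastic Fubini theorem give
\[
\eta(w)=-\ii\sqrt{c_\alpha\zeta(2-\alpha)}\int_0^\infty(\e(\xi w)-1)\,\xi^{-(1+\alpha)/2}\,\mathcal W({\rm d}\xi).
\]
The covariances follow from \eqref{eq:power}. In particular, for real $s,t$, the variance of ${\rm Re}(\eta(t)-\eta(s))$ is $\pi^2\sigma_\alpha^2|t-s|^\alpha$.
\end{proof}

Up to normalization, $\eta$ is the analytic fractional Brownian motion of Unterberger \cite{U}.

\begin{remark}
Theorem \ref{thm:poly} concerns increments around a random point. It does not address the fluctuations of $\log\widehat\chi_n(z)$ at a fixed $z$ on the unit circle, a question raised in \cite{GW}. We have also not studied the joint behavior of the matrices $M_{\lfloor ns\rfloor}$ for several values of $s$.
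\end{remark}

\end{document}
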